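\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mdframed}
\biboptions{sort&compress}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\boldsymbol{\mathcal{I}}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\TG}{T_{\rm GLRT}}
\newcommand{\TB}{T_{\rm BLRT}}
\newcommand{\yG}{\hat y_{\rm GLRT}}
\newcommand{\ys}{\hat y^{\star}}
\newcommand{\FPR}{{\rm FPR}}
\newcommand{\ERR}{{\rm Pr}_{\rm ERR}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{frontmatter}

\title{CFAR Bayesian detection: a short proof of the equivalence to GLRT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study composite hypothesis testing under a constant false alarm rate
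(CFAR) constraint. Diskin, Beer, Okun and Wiesel showed that the Bayes
optimal CFAR detector and the generalized likelihood ratio test (GLRT)
coincide asymptotically when the Fisher information is block diagonal. We
give a short and self-contained proof. The error probability of a CFAR
detector does not depend on the prior under the null hypothesis, so this
prior can be chosen freely. For one explicit choice, the unconstrained Bayes
detector converges to GLRT and therefore meets the constraint in the limit.
The proof uses one Taylor expansion and the Neyman--Pearson argument. It does
not need a block diagonal Fisher information, and it also shows that the
solution is asymptotically unique.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A detector must often work in an environment that is only partly known. It
has a Constant False Alarm Rate (CFAR) if a single threshold gives the same
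false alarm probability in every environment. The Generalized Likelihood
Ratio Test (GLRT) has this property in large samples \cite{wilks,kay}, but it
is not defined by minimizing a risk. Bayesian detectors minimize a risk, but
are usually not CFAR. Diskin, Beer, Okun and Wiesel \cite{cfarnet} connected
the two. They defined CLRT as the detector of least Bayes risk among CFAR
detectors. Their main theorem states that, for any prior, GLRT solves this
problem asymptotically if the Fisher Information Matrix (FIM) is block
diagonal.

The proof in \cite{cfarnet} has several stages. It imports a Laplace
approximation at the posterior mode, moves it to the Maximum Likelihood
Estimator (MLE) by a perturbation lemma, and expands the MLE under the null
constraint. It then compares the noncentral chi-squared limits of GLRT with
known and with unknown nuisance parameters, which is where the block
structure is used. A comparison of thresholds completes the argument. Our
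proof needs none of these stages.

Related optimality results have a long history. Wald \cite{wald} showed that
GLRT has the best asymptotic average power over certain ellipsoids, and
Andrews \cite{andrews} matched it with Bayesian tests whose priors shrink to
the null. Exact matches are known in Gaussian models with improper nuisance
priors \cite{shively}. In contrast, the priors here are proper, fixed and of
arbitrary shape. The tools we use are classical. Replacing a composite null
by a least favorable mixture is the method of Lehmann and Stein
\cite{lehmann}, applied to average power in \cite{elliott}. The expansion of
the Bayes factor is standard \cite{kassraftery}, and we derive it by
quadratic bounds in the manner of \cite{walker}. Kass and Wasserman
\cite{kasswasserman} remove its constant term by a choice of prior under the
alternative. Our observation is that the CFAR constraint lets us remove this
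term through the null prior, with no change in the objective.

This paper makes three contributions:
\begin{itemize}
\item We prove the equivalence of CLRT and GLRT by reweighting the null
prior. The required likelihood expansion is proved directly.
\item We remove the block diagonal assumption, whose relaxation was left to
future work in \cite{cfarnet}.
\item With the same identity, we compute the optimal miss probability and show
that the solution is asymptotically unique.
\end{itemize}

Section 2 sets up the testing problem. Section 3 defines the detectors,
states the theorems and explains the argument. Section 4 discusses their
scope, and the appendices contain the assumptions and the proofs.

\section{Problem formulation}

We observe $N$ independent and identically distributed (i.i.d.) samples
$\x=(x_1,\dots,x_N)$ with joint density $p(\x;\z)$. The parameter
$\z=(\z_r,\z_n)$ ranges over a product of open subsets of $\mathbb{R}^{d_r}$
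and $\mathbb{R}^{d_n}$. The hypotheses are
\begin{align}
y=0:&\quad \z\in\Z_0=\{\z:\z_r=\z_{r_0}\},\nonumber\\
y=1:&\quad \z\in\Z_1=\{\z:\z_r\neq\z_{r_0}\},
\end{align}
where $\z_{r_0}$ is known and $\z_n$ is a nuisance parameter.

\begin{mdframed}
{\bf Running example:} Following \cite{cfarnet}, let $x_i=A+\sigma n_i$ with
standard normal $n_i$. We test whether the amplitude $\z_r=A$ is zero, and
the noise level $\z_n=\sigma>0$ is unknown.
\end{mdframed}

A rule is a function $\hat y(\x)\in\{0,1\}$, given for every $N$. A detector
$T$ and a threshold $\gamma$ define the rule $\one_{T(\x)\geq\gamma}$. The
False Positive Rate (FPR) of a rule is
\begin{equation}
\FPR(\hat y,\z_n)=\Pr(\hat y=1;\z_{r_0},\z_n).
\end{equation}

\begin{definition}
A detector is CFAR if it has the same distribution for all $\z\in\Z_0$. It is
asymptotically CFAR if it has the same limit distribution for all
$\z\in\Z_0$.
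\end{definition}

All limits are taken as $N\to\infty$, and $o_P(1)$ denotes convergence to zero
in probability. A \emph{weak signal} is a sequence
$\z_r=\z_{r_0}+O(1/\sqrt N)$ with $\z_n$ fixed. We write $\I$ for the FIM of
one sample, and
\begin{equation}
\J(\z_n)=\I_{rr}-\I_{rn}\I_{nn}^{-1}\I_{nr}
\end{equation}
for its Schur complement at $(\z_{r_0},\z_n)$. If there are no nuisance
parameters, then $\J=\I$ and integrals over $\z_n$ are omitted. The regularity
conditions (A1)--(A4) are listed in \ref{app1}. They place no restriction on
$\I_{rn}$.

\section{Model based detectors}

\subsection{Classical detectors}

GLRT compares the largest likelihoods available under the two hypotheses:
\begin{equation}
\TG(\x)=2\log\frac{\sup_{\z\in\Z_1}p(\x;\z)}{\sup_{\z\in\Z_0}p(\x;\z)}.
\end{equation}
For a target FPR $\alpha\in(0,1)$, define $\gamma_\alpha$ by
$\Pr(\chi^2_{d_r}\geq\gamma_\alpha)=\alpha$, and let
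$\yG=\one_{\TG\geq\gamma_\alpha}$.

\subsection{Bayesian detectors}

Now let $y$ be random, and give the parameters prior densities $w_0(\z_n)$
under $y=0$ and $w_1(\z)$ under $y=1$. The probability of error
$\ERR=\Pr(\hat y\neq y)$ is minimized by thresholding the Bayesian likelihood
ratio test (BLRT)
\begin{equation}
\TB(\x)=2\log\frac{p_1(\x)}{p_0(\x)}
=2\log\frac{\int p(\x;\z)w_1(\z)\,d\z}
{\int p(\x;\z_{r_0},\z_n)w_0(\z_n)\,d\z_n}.
\end{equation}
In large samples, BLRT and GLRT differ by an offset. The next result is
\cite[Theorem 1]{cfarnet}, with the offset expressed through the function
\begin{equation}\label{q}
q(\z_n)=\frac{w_1(\z_{r_0},\z_n)}{\sqrt{\det\J(\z_n)}}.
\end{equation}

\begin{theorem}\label{thm1}
Assume (A1)--(A4) and fix $\z_n$. Under the null, $\TG$ converges in
distribution to $\chi^2_{d_r}$. Under the null and under weak signals,
\begin{equation}\label{expansion}
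\TB=\TG+d_r\log\frac{2\pi}{N}+2\log\frac{q(\z_n)}{w_0(\z_n)}+o_P(1).
\end{equation}
Here $w_0$ and $w_1$ may be any nonnegative integrable weights that are
positive and continuous at $\z_n$ and at $(\z_{r_0},\z_n)$, respectively.
\end{theorem}

\begin{mdframed}
{\bf Running example:} Here $\J=1/\sigma^2$. For a product prior
$w_1(A,\sigma)=a(A)w_0(\sigma)$ we get $q(\sigma)=a(0)\,\sigma\,w_0(\sigma)$.
The offset in \eqref{expansion} contains $\log\sigma^2$, so the FPR of BLRT
depends on the noise level.
\end{mdframed}

\subsection{CFAR Bayesian detector}

The constrained detector of \cite{cfarnet} is defined by
\begin{equation}\label{clrt}
{\rm CLRT:}\qquad \min_{T,\gamma}\ \ERR(T,\gamma)
\quad\text{subject to $T$ being CFAR}.
\end{equation}
A CFAR detector with FPR $\alpha$ and miss probability
$\beta=\Pr(\hat y=0\mid y=1)$ has
\begin{equation}\label{risk}
\ERR=\Pr(y=0)\,\alpha+\Pr(y=1)\,\beta .
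\end{equation}
The prior $w_0$ does not appear in \eqref{risk}, and this suggests the proof.
Replace $w_0$ by a multiple of $q$, which leaves \eqref{clrt} unchanged. Then
drop the constraint, so that the minimizer is a BLRT. By Theorem \ref{thm1},
this BLRT is asymptotically GLRT plus a known constant, and so it satisfies
the dropped constraint in the limit.

To state the theorem, we must specify what an asymptotic solution is, which is
left implicit in \cite{cfarnet}. The proof there compares miss probabilities
at each FPR and each nuisance value, imposes CFAR in the limit, and disregards
events of vanishing probability. We follow these conventions. Since the miss
probability of any consistent rule tends to zero, we compare rules on the
finer scale $N^{-d_r/2}$, which is the order of the optimum.

Call a nonempty open set $K$ of nuisance values a \emph{region} if
$C=\int_K q\,d\z_n$ is finite, and let
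\begin{equation}
\beta(\hat y)=\Pr(\hat y=0,\ \z_n\in K\mid y=1).
\end{equation}
If $q$ is integrable, $K$ can be the whole nuisance space, and then $\beta$ is
the miss probability in \eqref{risk}. For every prior, the open sets with
compact closure in the nuisance space are regions, and they exhaust it.

\begin{definition}
Fix a region $K$. A rule has level $\alpha$ if
$\limsup\FPR(\hat y,\z_n)\leq\alpha$ for all $\z_n\in K$. It solves CLRT at
level $\alpha$ if $\FPR(\hat y,\z_n)\to\alpha$ for all $\z_n\in K$ and
\begin{equation}\label{solves}
\beta(\hat y)\leq\beta(\hat y')+o(N^{-d_r/2})
\quad\text{for every rule $\hat y'$ of level $\alpha$}.
\end{equation}
\end{definition}

The competitors $\hat y'$ include all exactly or asymptotically CFAR detectors
operated at FPR $\alpha$. The main result is \cite[Theorem 2]{cfarnet},
without the block diagonal assumption.

\begin{theorem}\label{thm2}
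Assume (A1)--(A4). For every choice of priors, GLRT is asymptotically CFAR and
solves \eqref{clrt} asymptotically:
\begin{enumerate}[label=(\alph*)]
\item For every $\alpha\in(0,1)$ and every region $K$, CLRT has a solution
$\ys$ at level $\alpha$ such that $\Pr(\ys\neq\yG)\to0$ for all $\z_n\in K$,
both under the null and under weak signals.
\item With its threshold optimized, GLRT has a probability of error no larger
than the optimal value of \eqref{clrt} plus $o(1)$.
\end{enumerate}
\end{theorem}

Part (a) is the substantial claim, as (b) only requires consistency. The proof
also yields the following complements, which Theorem \ref{thm2} does not rely
on. Let $v_\alpha$ be the volume of a ball of radius $\sqrt{\gamma_\alpha}$ in
$\mathbb{R}^{d_r}$. Let $\beta_s$ be the part of $\beta$ that comes from the
weak signals $\|\z_r-\z_{r_0}\|\leq s/\sqrt N$.

\begin{theorem}\label{thm3}
In the setting of Theorem \ref{thm2}(a):
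\begin{enumerate}[label=(\alph*)]
\item The optimal miss probability satisfies
$N^{d_r/2}\beta(\ys)\to Cv_\alpha$.
\item Every solution $\hat y$ at level $\alpha$ satisfies
$\Pr(\hat y\neq\yG)\to0$, under the null and under weak signals, when $\z_n$
is drawn from any fixed density on $K$.
\item On weak signals, GLRT itself attains the optimum. That is, if $K$ has
compact closure in the nuisance space and $\hat y$ has level $\alpha$, then
\begin{equation}\label{weak}
\sup_s\limsup_N N^{d_r/2}\beta_s(\yG)\leq Cv_\alpha
\leq\sup_s\liminf_N N^{d_r/2}\beta_s(\hat y).
\end{equation}
\end{enumerate}
\end{theorem}

The appearance of a volume in (a) parallels Pratt's formula for the expected
size of a confidence set \cite{pratt}.

\begin{mdframed}
{\bf Running example:} Suppose that $\sigma$ has a finite prior mean.
Multiplying its null prior by $\sigma$ cancels the term $\log\sigma^2$ and
turns BLRT into GLRT asymptotically. The optimal miss probability at level
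$\alpha$ is asymptotic to $2a(0)\,{\rm E}[\sigma]\sqrt{\gamma_\alpha/N}$.
\end{mdframed}

\section{Discussion and future work}

In large samples, the CFAR constraint acts as a change of the null prior to
\eqref{q}. The new prior puts more weight on environments in which the signal
is hard to estimate. Our proof never compares GLRT with a detector that knows
the nuisance parameters, and this is why the structure of the FIM plays no
role.

As in \cite{cfarnet}, the regularity conditions hold with probability tending
to one, at no specified rate. We therefore claim no rate for the misses of
GLRT on strong signals, or for the $o(1)$ term in Theorem \ref{thm2}(b). Risk
optimal thresholds typically grow like $\log N$ \cite{datta}, so refining that
term would call for moderate deviation bounds. It would also be interesting to
test whether drawing null training data from \eqref{q} can reduce the need for
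the CFAR penalty used to train the networks in \cite{cfarnet}.

\appendix

\section{Assumptions and proof of Theorem \ref{thm1}}\label{app1}

Let $\ell(\z)=\log p(\x;\z)$ and let $\hat\z$ be the MLE. We assume the
following at each fixed true parameter $\z^*$:
\begin{enumerate}[label=(A\arabic*)]
\item The samples are i.i.d. The FIM
$\I=-{\rm E}[\nabla^2\log p(x_1;\z^*)]$ is positive definite and continuous
in $\z^*$.
\item $\sqrt N(\hat\z-\z^*)$ converges in distribution to
$\mathcal{N}(\mathbf{0},\I^{-1})$.
\item There are a ball $B$ centered at $\z^*$ and constants $b,M>0$ such that,
with probability tending to one: the third derivatives of $\ell$ are bounded
by $MN$ on $B$; the eigenvalues of $-\nabla^2\ell$ are at least $bN$ on $B$;
and $\ell(\z)\leq\ell(\z^*)-bN$ outside $B$.
\item The priors do not depend on $N$, and their densities are positive and
continuous at the points of $\Z_0$.
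\end{enumerate}
These are the conditions of \cite{cfarnet} without the block structure, and
with the continuity of the FIM, tacit there, written out. Condition (A3) is
the part of their Laplace conditions that we use. See
\cite[Appendix A]{bilodeau}, where the derivative bounds include a smooth log
prior that contributes only $O(1)$.

\paragraph{Quadratic bounds}
Define
\begin{equation}
D(\z)=2[\ell(\hat\z)-\ell(\z)],\qquad
Q(\z)=N(\z-\hat\z)^T\I(\z-\hat\z),
\end{equation}
and let $U$ be the ball of radius $N^{-1/4}$ around $\hat\z$. For some sequence
$\epsilon\to0$, with probability tending to one,
\begin{enumerate}[label=(B\arabic*)]
\item $(1-\epsilon)Q\leq D\leq(1+\epsilon)Q$ on $U$;
\item $D\geq b\sqrt N$ and $Q\geq b\sqrt N$ outside $U$.
\end{enumerate}
Indeed, by (A2) we may assume $U\subset B$, so that
$\nabla\ell(\hat\z)=\mathbf{0}$. For $\z\in B$, Taylor's theorem gives
$D(\z)=-(\z-\hat\z)^T\nabla^2\ell(\bar\z)(\z-\hat\z)$ with $\bar\z$ between
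$\z$ and $\hat\z$. By the law of large numbers,
$-\nabla^2\ell(\z^*)/N\to\I$, and so the eigenvalues of $\I$ are at least $b$.
The bound on the third derivatives extends this convergence uniformly to $U$,
which proves (B1). For (B2), note that $Q\geq bN\|\z-\hat\z\|^2$ everywhere,
that $D$ obeys the same bound on $B$, and that $D\geq2bN$ outside $B$.

Since $\Z_1$ is dense and $\ell$ is continuous at $\hat\z$, we also have
$\TG=\inf_{\Z_0}D$.

\paragraph{The two detectors}
Let $\z^*\in\Z_0$. Completing the square gives, for some vector
$\boldsymbol\mu$,
\begin{align}
Q(\z_{r_0},\z_n)&=W+N(\z_n-\boldsymbol\mu)^T\I_{nn}(\z_n-\boldsymbol\mu),
\nonumber\\
W&=N(\hat\z_r-\z_{r_0})^T\J(\z_n^*)(\hat\z_r-\z_{r_0}).
\end{align}
Since $\J^{-1}$ is the $rr$ block of $\I^{-1}$, (A2) shows that $W$ converges
in distribution to $\chi^2_{d_r}$. In particular $W$ is bounded in
probability, so $(\z_{r_0},\boldsymbol\mu)\in U$ by (B2). Hence (B1) and (B2)
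place $\TG$ between $(1-\epsilon)W$ and $(1+\epsilon)W$, and
\begin{equation}\label{wilks}
\TG=W+o_P(1).
\end{equation}

Next, $e^{-\ell(\hat\z)}p_1$ is the integral of $e^{-D/2}w_1$ over all
parameters, and $e^{-\ell(\hat\z)}p_0$ is the integral of $e^{-D/2}w_0$ over
$\Z_0$. On $U$, the weights equal their values at $\z^*$ up to a factor
$1+o_P(1)$, and $e^{-D/2}$ lies between the Gaussian functions
$e^{-(1\pm\epsilon)Q/2}$. By (B2), the complement of $U$ contributes
$O(e^{-b\sqrt N/5})$ to both the true and the Gaussian integrals, which is
negligible. Evaluating the Gaussian integrals gives
\begin{align}
e^{-\ell(\hat\z)}p_1(\x)&=\left(\frac{2\pi}{N}\right)^{(d_r+d_n)/2}
\frac{w_1(\z^*)}{\sqrt{\det\I}}\,(1+o_P(1)),\label{int1}\\
e^{-\ell(\hat\z)}p_0(\x)&=\left(\frac{2\pi}{N}\right)^{d_n/2}
\frac{w_0(\z_n^*)\,e^{-W/2}}{\sqrt{\det\I_{nn}}}\,(1+o_P(1)).\label{int0}
\end{align}
Divide \eqref{int1} by \eqref{int0}, and use $\det\I=\det\J\det\I_{nn}$ and
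\eqref{wilks}. This proves \eqref{expansion} under the null.

\paragraph{Weak signals}
We use Le Cam's first lemma \cite[Lemma 6.4 and Example 6.5]{vaart}: if
$\log(dP_N'/dP_N)$ converges in distribution under $P_N$ to
$\mathcal{N}(-\tau/2,\tau)$, then $P_N(E_N)\to0$ implies $P_N'(E_N)\to0$ for
any events $E_N$. Write a weak signal as $\z^*+\h_N/\sqrt N$. By passing to
subsequences, we may assume $\h_N\to\h$. Under $\z^*$, (B1) gives
\begin{equation}
\ell(\z^*+\h_N/\sqrt N)-\ell(\z^*)
=\sqrt N\,\h^T\I(\hat\z-\z^*)-\tfrac12\h^T\I\h+o_P(1).
\end{equation}
By (A2), the lemma applies with $\tau=\h^T\I\h$. Thus events of vanishing
probability under the null have vanishing probability under weak signals. This
property, called contiguity, extends \eqref{expansion} to weak signals. \qed

\section{Proof of Theorem \ref{thm2}}\label{app2}

GLRT is asymptotically CFAR by Theorem \ref{thm1}. For part (a), define
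\begin{align}
f_0(\x)&=\int_K p(\x;\z_{r_0},\z_n)\,q(\z_n)\,d\z_n,\nonumber\\
f_1(\x)&=\left(\frac{N}{2\pi}\right)^{d_r/2}
\int_{\z_n\in K}p(\x;\z)\,w_1(\z)\,d\z .
\end{align}
Let $T^\star=2\log(f_1/f_0)$ and $k=e^{\gamma_\alpha/2}$, and let
$\ys=\one_{f_1\geq kf_0}$ be the rule that thresholds $T^\star$ at
$\gamma_\alpha$. Apply Theorem \ref{thm1} to the weights $q$ and $w_1$
restricted to $K$. The offset cancels, so for all $\z_n\in K$,
\begin{equation}\label{star}
T^\star=\TG+o_P(1).
\end{equation}
The null limit $\chi^2_{d_r}$ has no atom at $\gamma_\alpha$. Hence
$\FPR(\ys,\z_n)\to\alpha$, and $\Pr(\ys\neq\yG)\to0$ under the null. By
contiguity, the latter also holds under weak signals.

For any rule $\hat y$ and any $N$, writing $f_1=(f_1-kf_0)+kf_0$ gives the
Neyman--Pearson identity
\begin{align}\label{np}
&\left(\frac{N}{2\pi}\right)^{d_r/2}\big[\beta(\hat y)-\beta(\ys)\big]
=\int(\ys-\hat y)f_1\,d\x\nonumber\\
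&\quad=\int_{\hat y\neq\ys}|f_1-kf_0|\,d\x
+k\int_K\big[\FPR(\ys,\z_n)-\FPR(\hat y,\z_n)\big]q\,d\z_n .
\end{align}
The first term is nonnegative. If $\hat y$ has level $\alpha$, the second has
a nonnegative lower limit by Fatou's lemma, since its integrand is at least
$-q$. Thus $\ys$ satisfies \eqref{solves}, which proves (a).

For (b), use the threshold $N^{1/4}$. If $\z^*\in\Z_0$, then $\TG$ is bounded
in probability. If $\z^*\in\Z_1$, then with probability tending to one $U$ is
disjoint from $\Z_0$, and $\TG\geq b\sqrt N$ by (B2). The error probability
therefore vanishes at every parameter, and $\ERR\to0$ by dominated
convergence. \qed

\section{Proof of Theorem \ref{thm3}}\label{app3}

By \eqref{star} and dominated convergence, $T^\star$ converges in distribution
to $\chi^2_{d_r}$ under the probability density $f_0/C$.

(a) The function $e^{t/2}\one_{t<\gamma_\alpha}$ is bounded and has a single
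discontinuity. So, for a standard normal vector $\uu\in\mathbb{R}^{d_r}$,
\begin{equation}
\left(\frac{N}{2\pi}\right)^{d_r/2}\beta(\ys)
=\int_{\ys=0}e^{T^\star/2}f_0\,d\x
\to C\,{\rm E}\big[e^{\|\uu\|^2/2}\one_{\|\uu\|^2<\gamma_\alpha}\big]
=\frac{Cv_\alpha}{(2\pi)^{d_r/2}}.
\end{equation}

(b) If $\hat y$ is a solution, the left side of \eqref{np} is at most $o(1)$,
and so the first term on the right tends to zero. Wherever
$|T^\star-\gamma_\alpha|\geq\delta$, its integrand is at least
$k(1-e^{-\delta/2})f_0$. Thus, for every $\delta>0$,
\begin{equation}
\limsup_N\int_{\hat y\neq\ys}f_0\,d\x
\leq C\Pr\big(|\chi^2_{d_r}-\gamma_\alpha|\leq\delta\big).
\end{equation}
Letting $\delta\to0$ gives
$\int_K\Pr(\hat y\neq\ys;\z_{r_0},\z_n)\,q\,d\z_n\to0$. Since $q>0$, every
subsequence has a further subsequence along which this probability vanishes
for almost all $\z_n\in K$. Theorem \ref{thm2}(a) lets us replace $\ys$ by
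$\yG$, and contiguity lets us replace the null by a weak signal. Dominated
convergence then gives the claim.

(c) Substituting $\z_r=\z_{r_0}+\uu/\sqrt N$, we have
\begin{equation}
N^{d_r/2}\beta_s(\yG)\leq N^{d_r/2}\beta(\ys)
+\int_K\int_{\|\uu\|\leq s}\Pr(\ys\neq\yG;\z)\,w_1(\z)\,d\uu\,d\z_n .
\end{equation}
For large $N$, $w_1$ is uniformly bounded on the domain of integration, by
(A4) and compactness. The integral therefore vanishes by Theorem
\ref{thm2}(a), and (a) gives the first inequality in \eqref{weak}.

If the second inequality failed, a diagonal choice would give $s_N\to\infty$
with $\liminf N^{d_r/2}\beta_{s_N}(\hat y)<Cv_\alpha$. Restrict $w_1$ to
$\|\z_r-\z_{r_0}\|\leq s_N/\sqrt N$. This removes from \eqref{int1} only
points with $\sqrt N\|\z-\hat\z\|\geq s_N-\sqrt N\|\hat\z-\z^*\|$. By (A2),
they carry an $o_P(1)$ fraction of the Gaussian integrals. Hence \eqref{star}
still holds, and the proofs of Theorem \ref{thm2}(a) and of (a) apply to
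$\beta_{s_N}$ with the same $q$ and $C$. They give
$\liminf N^{d_r/2}\beta_{s_N}(\hat y)\geq Cv_\alpha$, a contradiction. \qed

\end{document}
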